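# The Memory Capacity of Glorot-Initialized Linear Recurrences

Claude

*Autonomous unpublished manuscript*

## Abstract

A generic linear recurrent network of width $n$ has memory capacity $n$ in the absence of noise, but much of this memory is fragile. White, Lee and Sompolinsky (2004) found that orthogonal networks retain a number of inputs proportional to $n$ under noise of variance $\epsilon\asymp 1/n$. Their simulations suggested that Gaussian networks do not, and they left this case open. We determine the leading asymptotics of the Gaussian capacity, optimized over the weight scale, from $\epsilon\asymp1/n$ down to exponentially small noise. The capacity is asymptotic to $\sqrt{n/\log n}\,\log\log n$ when $\epsilon\asymp 1/n$, and to $(\sqrt{2\theta-1}-1)\sqrt{n\log n}$ when $\epsilon=n^{-\theta}$ with $\theta>1$. Capacity proportional to $n$ requires exponentially small noise, even if the input weights are optimized. The small excess of the Glorot spectral radius over one enters these formulas at leading order.

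## 1 Introduction

A recurrent network stores its past inputs in its hidden state. The memory capacity (Jaeger, 2002) counts how many of them a linear readout can recover. Without noise, almost every stable linear network attains the maximal value $n$, so architectures differ mainly in how much memory survives noise.

White, Lee and Sompolinsky (2004) analyzed this question for shift registers and random orthogonal matrices. They found *extensive* capacity, meaning capacity proportional to $n$, at noise variance of order $1/n$. For the standard choice of independent Gaussian weights they had only simulations, which indicated that the capacity is not extensive. To our knowledge, this has not been proved, and the growth rate has remained unknown.

Our starting point is an observation that Bar et al. (2025) made in studying hidden-state explosion. The spectral radius of a Glorot matrix exceeds one by about $\sqrt{\log n/(4n)}$, and finite-width corrections to its $k$-th power accumulate on the scale $k^2/n$. Both effects vanish at infinite width and fixed length, but matter for lengths near $\sqrt n$. We show that they also determine memory. The first forces every stable network to damp its inputs. The second limits how well an old input can be separated from newer ones.

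The paper makes three contributions.

- **Sharp capacity law.** We find the optimal capacity, including its leading constant, and show that the optimal memory curve is asymptotically a step function (Theorem 4.1 and Corollary 4.2).
- **Optimality of rescaled Glorot.** The initialization of Bar et al. attains this optimum whenever it is stable.
- **Optimized input weights.** Choosing the input vector with knowledge of the recurrent matrix does not restore extensive memory (Theorem 4.3).

## 2 Related Work

**Noise-free memory.** For white inputs, the capacity equals the rank of the controllability matrix (Jaeger, 2002; Gonon et al., 2020). Ballarin et al. (2024) traced the much smaller values seen numerically to the conditioning of Krylov matrices. They also suggested empirically a factorial decay for successive Krylov directions, of the kind that appears below as $\pi_k$.

**Memory under noise.** Jaeger (2002) observed that noise sharply reduces memory, and attributed this to matrix powers collapsing onto a few directions. The Fisher memory of Ganguli et al. (2008) bounds the expected capacity by $1/\epsilon$ for a random input direction. This does not exclude extensive capacity at $\epsilon\asymp1/n$. Couillet et al. (2016) derived large-width formulas at fixed noise, and Guan et al. (2024) studied noise entering through the input channel.

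**Long sequences at finite width.** Bar et al. (2025) bounded the hidden-state variance for complex Gaussian weights, and Seleznova (2026) obtained exact formulas. Memory also depends on the inverse of the state covariance. We study this inverse for real weights through the Gaussian Hessenberg model, a classical reduction in the spirit of Trotter (1984); see also Edelman and Rao (2005).

## 3 Problem Setup

### 3.1 Noisy Linear Recurrent Layer

We use the model of White et al. (2004):
$$h_t=Wh_{t-1}+vx_t+\sqrt\epsilon\,z_t .$$
Here $v\in\mathbb R^n$ is a fixed unit vector. The scalar inputs $x_t$ and the coordinates of the vectors $z_t$ are independent and centered, with variance one. When the spectral radius satisfies $\rho(W)<1$, put
$$K=[v,Wv,W^2v,\dots],\qquad R=[I,W,W^2,\dots],\qquad \Sigma=RR^\top .$$
The best linear estimate of $x_{-t}$ from the stationary state $h_0$ has mean squared error $1-m(t)$, where
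$$m(t)=(W^tv)^\top(KK^\top+\epsilon\Sigma)^{-1}W^tv .$$
Jaeger's capacity and the capacity used by White et al. are, respectively,
$$\mathrm{MC}=\sum_{t\ge0}m(t),\qquad k_C=\min\{t:m(t)<1/2\}.$$

The function $m$ is nonincreasing in $\epsilon$. It is also nonincreasing in $t$, because $h_1$ is obtained from $h_0$ by a linear map and independent additions.

### 3.2 Stable Glorot Matrices

Let $X\in\mathbb R^{n\times n}$ have independent $\mathcal N(0,1/n)$ entries, and let $W=gX$. A gain $g>0$ is *stable* if $g\rho(X)<1$. Write
$$\ell=\log n,\qquad \lambda=\log\log n,\qquad T=2\sqrt{n/\ell}.$$
We write "w.h.p." for "with probability tending to one". We use two known results.

**Fact 3.1 (Rider and Sinclair, 2014, Theorem 1.1).** $T\log\rho(X)\to1$ in probability.

**Fact 3.2 (Banks et al., 2020, Theorem 1.7).** W.h.p., $X=V\Delta V^{-1}$ with $\Delta$ diagonal and $\|V\|\|V^{-1}\|\le n^4$.

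Both statements are weaker than the cited theorems.

Fix any sequence $\xi=\xi_n\to0$ that decays slowly enough that $|T\log\rho(X)-1|\le\xi/2$ w.h.p. Set
$$g_+=e^{-(1-\xi)/T},\qquad g_-=e^{-(1+\xi)/T}.$$
W.h.p., $g_-$ is stable and every stable gain is below $g_+$. We call a stable gain $g\ge g_-$ *near-critical*.

## 4 Memory Capacity Near the Spectral Edge

Throughout, $\epsilon=\epsilon_n>0$ satisfies $\epsilon=O(1/n)$ and $\log(1/\epsilon)=O(n)$. Define
$$\pi_k=\prod_{i=1}^k\Big(1-\frac in\Big),\qquad \Phi(k)=\frac{2k}T-\log\pi_k,\qquad \Lambda=\log\frac1{\epsilon T^2},$$
with $\Phi(k)=\infty$ for $k\ge n$, and let
$$k_*=\min\{k:\Phi(k)\ge\Lambda\}.$$

**Theorem 4.1 (Memory curve).** For every fixed $\delta>0$, the following hold in probability:
$$\text{(a)}\quad \sup_{g\text{ stable}}\ \frac1{k_*}\sum_{t\ge(1+\delta)k_*}m(t)\to0,$$
$$\text{(b)}\quad \sup_{g\text{ near-critical}}\ \frac1{k_*}\sum_{t<k_*}(1-m(t))\to0 .$$
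Consequently, the suprema of $\mathrm{MC}/k_*$ and of $k_C/k_*$ over stable gains both tend to $1$ in probability. Every near-critical gain attains these limits.

The last two assertions follow from (a), (b) and the monotonicity of $m$. Parts (a) and (b) are proved in Appendix A.

**Corollary 4.2 (Scaling laws).** The optimal capacity, in either sense, has the following asymptotics in probability.

| Noise variance | Optimal capacity |
|---|---|
| $\epsilon\asymp1/n$ | $\sqrt{n/\log n}\;\log\log n$ |
| $\epsilon=n^{-\theta}$, $\theta>1$ | $(\sqrt{2\theta-1}-1)\sqrt{n\log n}$ |
| $\log n\ll\log(1/\epsilon)\ll n$ | $\sqrt{2n\log(1/\epsilon)}$ |
| $\epsilon=e^{-cn}$, $c>0$ | $yn$, where $y+(1-y)\log(1-y)=\min(c,1)$ |

*Proof.* For $1\ll k\ll n$ we have $-\log\pi_k\sim k^2/(2n)$. Hence $k_*\sim\sqrt n\,(\sqrt{\ell+2\Lambda}-\sqrt\ell)$ whenever $\Lambda=o(n)$, which gives the first three rows. The last row follows from a Riemann sum for $-\log\pi_k$. ∎

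**Interpretation.** The part of $W^kv$ orthogonal to the responses to newer inputs has mean squared length $g^{2k}\pi_k$. Stability limits $g^{2k}$ to about $e^{-2k/T}$. Meanwhile, noise from all $n$ coordinates accumulates in the few directions that carry the signal, where its effective variance is about $\epsilon T^2$. Signal and noise balance at $k=k_*$.

**Rescaled Glorot.** The gain of Bar et al. (2025) satisfies $-\log g\sim1/T$. For a suitable $\xi$, it is therefore near-critical whenever it is stable, and so asymptotically optimal for memory.

The input vector can also be optimized.

**Theorem 4.3 (Optimized input weights).** If $\log(1/\epsilon)/\log n\to\infty$, then Theorem 4.1(a) holds with the supremum also taken over all unit vectors $v$. Without this additional assumption,
$$\sup_{g\text{ stable},\ \|v\|=1}\mathrm{MC}=O_{\mathbb P}\big(\sqrt{n\log(1/\epsilon)}\big).$$

Since $k_C\le2\,\mathrm{MC}$ and additional noise only reduces memory, neither capacity is extensive when $\epsilon\ge e^{-o(n)}$.

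## 5 Conclusion

Gaussian linear recurrences lack extensive memory unless the noise is exponentially small. This settles the question left by White et al. (2004). Their capacity is set by the finite-width effects that also make unscaled Glorot initialization unstable.

**Limitations and Future Work.** The results are asymptotic, and the iterated logarithm at $\epsilon\asymp1/n$ should not be read as a prediction for moderate widths. We do not determine the capacity for $\epsilon\gg1/n$, or the leading asymptotics for optimized inputs under polynomially small noise. The proofs use Gaussian rotational invariance, so other entry distributions remain open.

## Appendix A. Proofs

### A.1 Conventions

Our assumptions give $\lambda-O(1)\le\Lambda=O(n)$. For $k<n$ we have $k^2/(2n)\le-\log\pi_k\le(k+1)^2/n$. Therefore
$$k_*\asymp\min(\Lambda T,\sqrt{n\Lambda}),\qquad T=o(k_*).$$
The ratio $\Phi(k)/k$ is nondecreasing. Set
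$$N_0=\lceil100\lambda T\rceil,\qquad q=\lceil\Lambda/\lambda\rceil,\qquad N=qN_0,$$
so that $100\Lambda T\le N=O(\Lambda T)$.

By passing to subsequences, it suffices to treat three regimes:

- **(A)** $\Lambda=O(\lambda)$.
- **(B)** $\Lambda/\lambda\to\infty$ and $\Lambda=O(\ell)$.
- **(C)** $\Lambda/\ell\to\infty$.

In (A) and (B), $N\asymp k_*$ and $NT=O(n)$. In (C), $k_*\asymp\sqrt{n\Lambda}$.

Fixed powers of $\lambda$, $\ell$ and $n$ are $e^{o(\Lambda)}$ in (A), (B) and (C), respectively. Factors $O_{\mathbb P}(1)$ are at most $e^{o(\Lambda)}$ w.h.p. We pass from expectations to probability bounds by Markov's inequality without comment.

**Estimates modulo low rank.** Write $\|A\|_{(r)}=\min_{\operatorname{rank}E\le r}\|A-E\|$. Then
$$\|AB\|_{(r+s)}\le\|A\|_{(r)}\|B\|_{(s)},\qquad \|A+B\|_{(r+s)}\le\|A\|_{(r)}+\|B\|_{(s)}.$$

Say that $A$ has *size* $(r,f)$ if $\|A-E\|_F^2\le f$ for some $E$ of rank at most $r$. Sizes add when matrices are placed side by side. If $A$ has size $(r,f)$, then $AB$ and $BA$ have size $(r+s,f\|B\|_{(s)}^2)$, and
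$$\|A\|_{(r+s)}^2\le f/s,\qquad \sum_i\min(1,\sigma_i(A)^2)\le r+f. \tag{1}$$

**The memory matrix.** Let $Y=\epsilon^{-1/2}\Sigma^{-1/2}K$ and $M=Y^\top(I+YY^\top)^{-1}Y$. Then
$$m(t)=M_{tt},\qquad \mathrm{MC}=\sum_i\frac{\sigma_i(Y)^2}{1+\sigma_i(Y)^2}.$$
Since $M\preceq I$ and $M\preceq Y^\top Y$, the operator $M^{1/2}$ is a contraction and equals a contraction times $Y$. By (1), if the columns of $Y$ indexed by a set $S$ have size $(r,f)$, then
$$\sum_{t\in S}m(t)\le r+f. \tag{2}$$

### A.2 The Krylov Basis and Short Powers

Orthonormalize $v,Xv,X^2v,\dots$ to obtain $e_0=v,e_1,\dots,e_{n-1}$. Conditionally on $Xe_0,\dots,Xe_{j-1}$, the restriction of $X$ to the orthogonal complement of $e_0,\dots,e_{j-1}$ still has independent $\mathcal N(0,1/n)$ entries.

In this basis, $X$ is therefore upper Hessenberg with independent entries:
$$X_{ij}\sim\mathcal N(0,1/n)\quad(i\le j),\qquad X_{j,j-1}=\beta_j>0,$$
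where $n\beta_j^2$ is chi-squared with $n-j$ degrees of freedom. Put $\alpha_j=\beta_1\cdots\beta_j$, with $\alpha_j=0$ for $j\ge n$. Then $\mathbb E\alpha_j^2=\pi_j$.

Let $P_j$ project onto $\mathcal V_j=\operatorname{span}(e_0,\dots,e_{j-1})$, with $P_j=I$ for $j\ge n$. Write $P_j^\perp=I-P_j$ and $X_{[d]}=P_d^\perp XP_d^\perp$.

**Lemma A.1.** For $t\ge1$, with absolute implied constants:

1. If $t(j+t)\le n/100$, then $\mathbb E\|X^te_j-e_{j+t}\|^2\lesssim t(j+t)/n$.
2. If $t\le\sqrt n/20$ and $0\le d\le n/2$, then $P_{d+t}^\perp X^t=P_{d+t}^\perp X_{[d]}^t$ and $\mathbb E\|X_{[d]}^t\|_F^2\lesssim ne^{-td/n}$.
3. If $k+t\le\sqrt n/10$, then $\mathbb E\|P_kX^t\|_F^2\lesssim(k+t)^2$.

*Proof.* (1) Expand $X^te_j$ over paths of indices. Each step either climbs by one, with a weight $\beta_i$, or *jumps* to an index no larger than the current one, with a Gaussian weight. Let $y_a$ be the sum over paths with exactly $a$ jumps.

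Apply Wick's formula to $\mathbb E\|y_a\|^2$, which is a sum over pairs of paths. For each pair, Hölder's inequality bounds the expected product of the $\beta$ weights by $\prod_{i<t}(1+2i/n)\le2$.

Fix one of the $(2a-1)!!$ pairings. Read the jumps in order along the first path and then along the second. A jump whose partner has already appeared is determined, as is the climb preceding it. Each other jump is determined by its target and by the number of steps since the preceding jump or the start of its path.

There are at most $j+t$ choices for each target. The $a$ waiting times are positive and sum to at most $2t$. Thus
$$\mathbb E\|y_a\|^2\le2(2a-1)!!\binom{2t}a\Big(\frac{j+t}n\Big)^a\le2\Big(\frac{4t(j+t)}n\Big)^a .$$
Minkowski's inequality gives the required bound for $\sum_{a\ge1}y_a$.

Finally, $y_0=\beta_{j+1}\cdots\beta_{j+t}e_{j+t}$. Since $\mathbb E\beta_i^2\le1$ and $\mathbb E\beta_i\ge1-(i+1)/n$, we get $\mathbb E\|y_0-e_{j+t}\|^2\le2t(j+t+1)/n$.

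(2) The range of $X-X_{[d]}$ lies in $\mathcal V_{d+1}$, and $X\mathcal V_j\subset\mathcal V_{j+1}$. By induction, the range of $X^t-X_{[d]}^t$ lies in $\mathcal V_{d+t}$. This argument applies to any Hessenberg matrix.

The block $X_{[d]}$ is distributed as $\sqrt{1-d/n}$ times the Hessenberg form of a Glorot matrix of width $n-d$. Rotational invariance and part (1) in that width give
$$\mathbb E\|X_{[d]}^t\|_F^2=(n-d)\,\mathbb E\|X_{[d]}^te_d\|^2\lesssim n(1-d/n)^t.$$

(3) Stop the orthonormalization at $e_k$, and complete the basis using only the information revealed so far. Columns $k,\dots,n-1$ then have independent Gaussian entries. For a basis vector $e_c$ with $c>k$, we claim that
$$\mathbb E\|P_kX^te_c\|^2\le\mathbb E\|P_kX^te_k\|^2 .$$

Expand both sides over pairs of paths. Fix the times at which the index is below $k$, the indices at those times, and a Wick pairing. These choices fix a nonnegative weight. The remaining indices range over $[k,n)$, subject to three kinds of constraint:

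- the equalities imposed by the pairing;
- the prescribed starting index;
- the value $k$ immediately after each exit from $[0,k)$.

If the equalities link a start to an exit, there is no solution for $c>k$. Otherwise the number of solutions is the same as for $c=k$. This proves the claim.

By part (1), each of these columns contributes $O(t(k+t)/n)$ to $\mathbb E\|P_kX^t\|_F^2$. Each of the first $k$ columns contributes $O(1)$. ∎

### A.3 Noise Accumulates in the Krylov Space

Let $G_b=\sum_{t=0}^{2b}X^t(X^t)^\top\succeq I$. For $g\le1$ and any vectors $u_t$,
$$\Sigma\succeq g^{4b}G_b,\qquad \Big\|G_b^{-1/2}\sum_{t\le2b}X^tu_t\Big\|^2\le\sum_t\|u_t\|^2. \tag{3}$$
To bound the noise from below, we construct small disturbances $u_t$ that reproduce the Krylov vectors.

**Lemma A.2.** Let $b\ge1$, $2b<L\le d\le n/2$ and $bL\le n/1000$. Then $P_L=E_1+E_2+E_3$, where $E_1=P_LE_1P_L$ and
$$\mathbb E\|E_1\|_F^2\lesssim b+\frac{bL^2}n,\qquad \mathbb E\|G_b^{-1/2}E_2\|_F^2\lesssim\frac{Ld}{nb},\qquad \mathbb E\|E_3\|_F^2\lesssim Le^{-bd/n}.$$
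For every $d'\le n/2$, we also have $\mathbb E\|P_{d'+2b}^\perp E_3\|_F^2\lesssim Lne^{-bd'/n}$. Finally, for every $s\ge0$,
$$\|G_b^{-1/2}P_L\|_{(s+4\|E_1\|_F^2)}\le2\|G_b^{-1/2}(E_2+E_3)\|_{(s)}. \tag{4}$$

*Proof.* Fix $1\le i<L$ and $b<t\le2b$. Delete one subdiagonal entry by setting $\tilde X=X-\beta_ie_ie_{i-1}^\top$. Let $\mathcal S$ consist of the vectors $w\in\mathcal V_i^\perp$ such that:

- $w$ is orthogonal to the top $d+t$ right singular vectors of $\tilde X^tP_i^\perp$, with ties broken uniformly at random;
- $e_{i-1}^\top\tilde X^aw=0$ for $0\le a<t$.

The codimension of $\mathcal S$ in $\mathcal V_i^\perp$ is at most $3d$. The second condition gives $X^tw=\tilde X^tw$ on $\mathcal S$. The first condition, the Eckart–Young theorem and the identity in Lemma A.1(2) give
$$\|\tilde X^tP_{\mathcal S}\|_F\le\|P_{d+t}^\perp\tilde X^t\|_F\le\|X_{[d]}^t\|_F .$$

Split $e_i=u_{i,t}+w_{i,t}$, where $w_{i,t}=P_{\mathcal S}e_i$. Conditionally on $Xe_0,\dots,Xe_{i-1}$, the law of $\tilde X$ is invariant under conjugation by orthogonal maps of $\mathcal V_i^\perp$. The subspace $\mathcal S$ transforms equivariantly. We may therefore replace $e_i$ by an independent uniform unit vector of $\mathcal V_i^\perp$ in the following expectations:
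$$\mathbb E\|u_{i,t}\|^2\le\frac{3d}{n-i},\qquad \mathbb E\|X^tw_{i,t}\|^2=\frac{\mathbb E\|\tilde X^tP_{\mathcal S}\|_F^2}{n-i}\lesssim e^{-bd/n}.$$

For $2b<j<L$, with sums over $b<t\le2b$, define
$$E_1e_j=\frac1b\sum_t(e_j-X^te_{j-t}),\quad E_2e_j=\frac1b\sum_tX^tu_{j-t,t},\quad E_3e_j=\frac1b\sum_tX^tw_{j-t,t}.$$
Set $E_1e_j=e_j$ for $j\le2b$, and set all remaining columns to zero.

The bound on $E_1$ follows from Lemma A.1(1), and the bound on $E_2$ follows from (3). The bounds on $E_3$ follow by convexity, using $\|w_{i,t}\|\le1$ and Lemma A.1(2) for the second one.

For (4), use the singular value decomposition to write $E_1=E'+E''$, with $\|E'\|\le1/2$ and $\operatorname{rank}E''\le4\|E_1\|_F^2$. Then
$$P_L=(E''+E_2+E_3)(I-E')^{-1}.\qquad ∎$$

Apply the lemma with the following parameters, rounded to integers:
$$L_1=\sqrt n\,\ell^4,\qquad b_1=\sqrt n\,\ell^{-14},\qquad d_1=\sqrt n\,\ell^{16}.$$
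From now on, write $P=P_{L_1}$ and $r=\sqrt n\,\ell^{-5}$. We have $\mathbb E\|E_1\|_F^2=o(r)$ and $\mathbb E\|G_{b_1}^{-1/2}(E_2+E_3)\|_F^2\lesssim r\ell^{39}/n$. Hence, w.h.p.,
$$\|G_{b_1}^{-1/2}P\|_{(2r)}^2\le\ell^{40}/n. \tag{5}$$

### A.4 Long Times

**Lemma A.3.** W.h.p., for all $g\le g_+$ that are stable:

1. The columns of $Y$ with index $t\ge N$ have size $(o(T),o(T))$.
2. The matrix $W^{N_0}R$ has size $(o(T),T^3)$.

*Proof.* Let $J=X^{N_0}$, and note that $g_+^{N_0}\le\ell^{-90}$. Lemma A.1(2) gives, w.h.p.,
$$\|J\|\le n,\qquad \|(I-P)J\|\le e^{-\ell^3},\qquad \|JG_{b_1}^{1/2}\|_{(r)}^2\le n.$$
The last bound uses $\mathbb E\|JG_{b_1}^{1/2}\|_F^2\lesssim nb_1=o(nr)$. Combining it with (5) yields $\|JP\|_{(3r)}\le\ell^{20}$. Telescoping also gives
$$\|J^p-P(JP)^{p-1}J\|\le e^{-\ell^3/2}\qquad(1\le p\le\ell^{3/2}). \tag{6}$$

*Very long times.* Let $\nu$ count the eigenvalues of $X$ with modulus above $e^{1/(2T)}$. For $p=\lceil\ell\rceil$, equation (6) gives $\|J^p\|_{(3pr)}\le\ell^{21p}$. Weyl's inequality between products of eigenvalues and singular values now gives
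$$\ell^{50p\nu}\le(n^p)^{3pr}\ell^{21p\nu}.$$
Thus $\nu\le r\ell^2=o(T)$.

Let $\Pi$ be the spectral projection for these eigenvalues. By Fact 3.2, $\|W^t(I-\Pi)\|\le n^4e^{-t/(3T)}$. All the matrices $W^t\Pi$ have range in one space of dimension $\nu$. Hence, for every $N'$,
$$W^{N'}R\ \text{ has size }\ \big(\nu,\ n^{10}e^{-2N'/(3T)}\big). \tag{7}$$
The same bound holds for $W^{N'}K$, for every unit input vector.

*Intermediate times.* Put $\bar K=[X^tv]_{t<N_0}$ and $\bar R=[X^t]_{t<N_0}$. Then $\bar K=P\bar K$. By Lemma A.1, w.h.p.,
$$\|\bar K\|_F^2\le\ell N_0,\qquad \|J\bar R\|_F^2\le\ell nN_0 .$$
Divide time into blocks $[pN_0,(p+1)N_0)$. Up to diagonal contractions on the right, block $p$ of $K$ is $g^{pN_0}J^p\bar K$, and block $p$ of $R$ is $g^{pN_0}J^p\bar R$.

Let $q\le p\le\ell^{3/2}$. Then $\epsilon^{-1}\le n\ell^p$ and $g^{pN_0-2b_1}\le2\ell^{-90p}$. By (3), (5) and (6), block $p$ of $Y$ has size $(5pr,f_p)$, where
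$$f_p\lesssim n\ell^p\cdot\ell^{-180p}\cdot\frac{\ell^{40}}n\cdot\ell^{40p}\cdot\ell N_0\le N_0\ell^{-90p}.$$
Both coordinates sum to $o(T)$ over these blocks.

The later blocks begin at a time $N'\ge\max(100\Lambda,\ell^{3/2})T$. By (7) and $\Sigma\succeq I$, together they have size $(\nu,1)$. This proves part (1).

Similarly, (6) shows that block $p$ of $R$ has size $(3pr,nN_0\ell^{-90p})$ for $1\le p\le\ell^{3/2}$. Summing, and using (7) for the remainder, proves part (2). ∎

### A.5 The Effective Noise Level

**Proposition A.4.** There is a deterministic integer $0\le b\le T$ such that, w.h.p. and uniformly over stable gains,
$$\|G_b^{-1/2}P_N\|_{(o(k_*))}^2\le T^{-2}e^{o(\Lambda)},\qquad \|P_{k_*}R\|_{(2T)}^2\le T^2e^{o(\Lambda)}. \tag{8}$$

*Proof.* Consider the first bound. In regime (C), take $b=0$. In regime (B), take $b=b_1$ and use (5), noting that $N\le L_1$.

In regime (A), apply Lemma A.2 again with
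$$b=\lfloor T\rfloor,\qquad L=N,\qquad d=\lceil100\lambda n/b\rceil.$$
Its hypotheses hold because $N=O(\lambda T)$. We obtain
$$\|E_1\|_F^2=O_{\mathbb P}(T),\qquad \|G_b^{-1/2}E_2\|_{(T)}^2=O_{\mathbb P}(\lambda^2/T^2).$$
Since $G_b\succeq G_{b_1}$, equation (5) gives
$$\|G_b^{-1/2}PE_3\|_{(2r+T)}^2=O_{\mathbb P}(\lambda\ell^{-60}/n).$$
Taking $d'=L_1-2b$ shows that $\|(I-P)E_3\|\le e^{-\ell^3}$ w.h.p. Now (4) proves the first bound, since the rank discarded is $O_{\mathbb P}(T)$ and $T=o(k_*)$.

For the second bound, Lemma A.1(3) gives $\mathbb E\|P_{k_*}\bar R\|_F^2\lesssim\lambda^3T^3$ in regime (A). In the other regimes, Lemma A.1(2) gives $\mathbb E\|\bar R\|_F^2\lesssim nN_0\lesssim\lambda\ell T^3$. Together with Lemma A.3(2), these estimates show that $P_{k_*}R$ has size $(T,T^3e^{o(\Lambda)})$. Apply (1). ∎

### A.6 From Krylov Coordinates to Input Lags

It remains to match Krylov directions with lags. Define monic polynomials by $\chi_0=1$ and
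$$\chi_{j+1}(z)=z\chi_j(z)-\sum_{i\le j}g^{j+1-i}X_{ij}\,\beta_{i+1}\cdots\beta_j\,\chi_i(z)\qquad(j<n). \tag{9}$$
For $j\ge n$, set $\chi_{j+1}=z\chi_j$. Induction gives $\chi_j(W)v=g^j\alpha_je_j$, interpreted as zero for $j\ge n$. Since $v$ is almost surely cyclic, $\chi_n$ is the characteristic polynomial of $W$.

Let $U$ be the $N\times N$ matrix whose columns are the coefficient vectors of $\chi_0,\dots,\chi_{N-1}$. It is upper triangular with unit diagonal. If $K_N$ denotes the first $N$ columns of $K$, then
$$K_NU=D:=[g^j\alpha_je_j]_{j<N}. \tag{10}$$
For a deterministic $k<N$, split the indices into $[0,k)$ and $[k,N)$, and put $Q=U_{12}U_{22}^{-1}$.

**Lemma A.5.** Fix $\eta>0$ and let $s=\lceil\eta k_*\rceil$. W.h.p., uniformly over $g\le g_+$,
$$\|U\|_F^2\le k_*e^{o(\Lambda)},\qquad \|U_{22}^{-1}\|_{(s)}\le e^{o(\Lambda)},$$
and $Q$ has size $(2s,o(T))$.

*Proof.* Write $\chi_j(z)=\sum_ag^ac_{j,a}z^{j-a}$, where $c_{j,a}$ does not depend on $g$. The absolute values of the entries of $U$ increase with $g$. It therefore suffices to prove the Frobenius bounds below at $g_+$.

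In (9), the variables $X_{ij}$ are centered and independent of each other and of the remaining factors. Hence $\mathbb Ec_{j,a}^2$ is nondecreasing in $j$. Writing $\|\chi_j\|$ for the Euclidean norm of the coefficients, we also get
$$\mathbb E\|\chi_{j+1}\|^2\le\Big(1+\frac{g^2}{n(1-g^2)}\Big)\mathbb E\|\chi_j\|^2. \tag{11}$$
Distinct principal minors of a Gaussian matrix are orthogonal in $L^2$, so
$$\mathbb Ec_{j,a}^2\le\mathbb Ec_{n,a}^2=\binom na\frac{a!}{n^a}\le e^{-a(a-1)/(2n)}. \tag{12}$$

In regimes (A) and (B), equation (11) and $NT=O(n)$ give $\mathbb E\|U\|_F^2=O(N)$. In regime (C), equation (12) gives $\mathbb E\|U\|_F^2=O(nN)$. This proves the first assertion.

Since $\det U=1$, the arithmetic–geometric mean inequality gives
$$\|U^{-1}\|_{(s)}^{2s}\le\prod_i(1+\sigma_i(U)^{-2})=\prod_i(1+\sigma_i(U)^2)\le\big(1+\|U\|_F^2/N\big)^N .$$
In (A) and (B), $N/s=O(1)$. In (C), $N\ell/s=O(\sqrt{\Lambda\ell})=o(\Lambda)$. The second assertion follows because $U_{22}^{-1}$ is a submatrix of $U^{-1}$.

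Finally, set the last $s$ rows of $U_{12}$ to zero, or all rows if $k\le s$. Call the result $U'$. Its entries in column $j\ge k$ involve only $a>s+j-k$.

In (A) and (B), applying (11) at gain $\sqrt{g_+}$ gives
$$\mathbb E\|U'\|_F^2\le\sum_{k\le j<N}g_+^{s+j-k}\sum_ag_+^a\,\mathbb Ec_{j,a}^2\lesssim Tg_+^s .$$
In (C), equation (12) gives $\mathbb E\|U'\|_F^2\le N^2e^{-s^2/(2n)}$. Each bound is at most $Te^{-c\Lambda}$ for some constant $c>0$ and all large $n$. Multiplying by $U_{22}^{-1}$ proves the last assertion. ∎

### A.7 Memory Curve (Theorem 4.1)

Fix $\delta,\eta\in(0,1)$, and let $s=\lceil\eta k_*\rceil$. All estimates below hold w.h.p., uniformly over the gains in question. By Lemma A.3(1) and (2),
$$\sum_{t\ge N}m(t)=o(T). \tag{13}$$

**Proof of (a).** Take $k=\lceil(1+\delta)k_*\rceil<N$. Then $\Phi(k)\ge(1+\delta)\Lambda$, so
$$\mathbb E\sum_{j\ge k}g_+^{2j}\alpha_j^2\lesssim Tg_+^{2k}\pi_k\le Te^{-(1-\xi)(1+\delta)\Lambda}.$$
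Let $D_2$ consist of the columns of $D$ with index at least $k$. Take $b$ from Proposition A.4. For $j\ge k>2b$, we have $g^{j-2b}\le g_+^{j-2b}\le e^2g_+^j$. Therefore
$$\|g^{-2b}D_2\|_F^2\le Te^{-(1+\delta)\Lambda+o(\Lambda)}.$$

Regard vectors in $\mathbb R^N$ as input sequences supported on $[0,N)$. By (10),
$$Y\begin{pmatrix}Q\\ I\end{pmatrix}=\epsilon^{-1/2}\Sigma^{-1/2}P_ND_2U_{22}^{-1}.$$
Using (3), (8), Lemma A.5 and $\epsilon^{-1}T^{-2}=e^\Lambda$, this matrix has size
$$\big(s+o(k_*),\ Te^{-\delta\Lambda+o(\Lambda)}\big).$$
The same bound holds with $M^{1/2}$ in place of $Y$. Hence the contraction
$$M^{1/2}\begin{pmatrix}0\\ I\end{pmatrix}=M^{1/2}\begin{pmatrix}Q\\ I\end{pmatrix}-M^{1/2}\begin{pmatrix}Q\\ 0\end{pmatrix}$$
has size $(3s+o(k_*),o(T))$.

Its squared Frobenius norm is $\sum_{k\le t<N}m(t)$. By (1) and (13),
$$\sum_{t\ge k}m(t)\le(3\eta+o(1))k_*.$$
Since $\eta$ is arbitrary, (a) follows.

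**Proof of (b).** Take $k=\lfloor(1-\delta)(k_*-1)\rfloor$. Then $\Phi(k)\le(1-\delta)\Lambda$ and $k\le(1-\delta)n$.

Let $m_N$ be the memory curve when inputs at lags $t\ge N$ are set to zero, with the noise unchanged. Then $m_N(t)\ge m(t)$ for $t<N$. Deleting columns cannot increase the singular values of $Y$, so $\sum_{t<N}m_N(t)\le\mathrm{MC}$. By (13),
$$\sum_{t<k}(m_N(t)-m(t))\le\sum_{t\ge N}m(t)=o(T). \tag{14}$$
It therefore suffices to construct a readout for the truncated input.

Identify $\mathcal V_k$ with $\mathbb R^k$, and put
$$D_1=\operatorname{diag}(g^j\alpha_j)_{j<k},\qquad F=U_{11}D_1^{-1}P_k.$$
Equation (10) gives $FK_N=[I,-Q]$. Thus $Fh_0$ equals the vector of the latest $k$ inputs plus an independent error with covariance $EE^\top$, where
$$E=[-Q,\ \sqrt\epsilon FR].$$
The best linear estimate from $Fh_0$ has error covariance $I-(I+EE^\top)^{-1}$. Consequently,
$$\sum_{t<k}(1-m_N(t))\le\sum_i\min(1,\sigma_i(E)^2). \tag{15}$$

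Since $\mathbb E\beta_i^{-2}=n/(n-i-2)\ge1$, the sequence $(\alpha_j^{-2})_{j\le k}$ is a submartingale. Its final expectation is
$$\mathbb E\alpha_k^{-2}=\frac1{\pi_k}\cdot\frac{(n-1)(n-2)}{(n-k-1)(n-k-2)}=O(\pi_k^{-1}).$$
Doob's maximal inequality and $g\ge g_-$ give $\|D_1^{-1}\|^2\le e^{(1-\delta)\Lambda+o(\Lambda)}$.

By (8) and Lemma A.5, the matrix $\sqrt\epsilon FR$ has size $(2T,k_*e^{-\delta\Lambda+o(\Lambda)})$. Hence $E$ has size $(2s+2T,o(k_*))$. Equations (1), (14) and (15) now give
$$\sum_{t<k_*}(1-m(t))\le(\delta+2\eta+o(1))k_* .$$
Since $\delta$ and $\eta$ are arbitrary, (b) follows. ∎

### A.8 Optimized Input Weights (Theorem 4.3)

First assume regime (C). By rotational invariance, we may take the reference vector $v$ uniform on the sphere and independent of $X$.

Let $w_i$ be the rows of $V^{-1}$ in Fact 3.2. For each $i$,
$$\mathbb P\big(|w_iv|<n^{-2}\|w_i\|\ \big|\ X\big)=O(n^{-3/2}).$$
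W.h.p., none of these $n$ events occurs. For every unit vector $v'$, the matrix
$$\Theta=V\operatorname{diag}(w_iv'/w_iv)V^{-1}$$
then commutes with $X$, maps $v$ to $v'$, and satisfies $\|\Theta\|\le n^6=e^{o(\Lambda)}$. Replacing $v$ by $v'$ replaces $K$ by $\Theta K$.

In regime (C), the proof of (a) bounds the noise using only $\Sigma\succeq I$. Inserting $\Theta$ therefore changes its estimates by at most a factor $e^{o(\Lambda)}$. Equation (13) holds for all $v'$ at once, by (7) with $N'=N$. This proves the first assertion.

For the second assertion, it remains to treat $\Lambda=O(\ell)$. Let $\omega_n\to\infty$ arbitrarily slowly, and reduce the noise until $\Lambda=\omega_n\ell$. This can only increase $\mathrm{MC}$. By the first assertion, the supremum of $\mathrm{MC}$ over stable gains and unit input vectors is at most $2\sqrt{n\omega_n\ell}$ w.h.p. Since $\omega_n$ is arbitrary, the supremum is $O_{\mathbb P}(\sqrt{n\ell})$, as required. ∎
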